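# ON LIPSCHITZ CONTINUITY ACROSS SCALES OF LAPLACIAN PROPAGATION ON COULOMB GRAPHS

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A molecule can be given to a graph neural network (GNN) atom by atom, as a set of coarse beads, or as a sample from its charge distribution. Anonymous (n.d.) showed that standard GNNs embed fine and coarse descriptions very differently, while networks that propagate with heat kernels or resolvents converge as clusters of a fixed graph collapse. This leaves open how far apart the embeddings of two *given* descriptions are, and whether the answer deteriorates with the size of the system.

We answer both questions for the Coulomb weights $Z_iZ_j|\vec x_i-\vec x_j|^{-1}$ used in that paper. Moving the atoms from $\vec x_i$ to $\vec x_i'$ changes the resolvent of the graph Laplacian by

$$\|(\lambda+L)^{-1}-(\lambda+L')^{-1}\|\le \max_i \frac{|\vec x_i-\vec x_i'|}{Z_i}\qquad(\lambda>0).\tag{1}$$

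This holds for any number of atoms in any configuration, even if atoms merge or split. For unit total charge, Lipschitz input features and an activation with Lipschitz derivative, we show that the embedding is Lipschitz in the fused Gromov–Wasserstein distance, however finely the charge is divided.

Finally, we consider weights that decay as distance to the power $-\alpha$. Uniform consistency across scales holds **exactly when $\alpha<3$**. We prove this both for node weights at least one with bounded features, and for unit total weight with bounded Lipschitz features.

## 2 CONVERGENCE UNDER COLLAPSE DOES NOT COMPARE TWO GIVEN RESOLUTIONS

The resolvent estimate of Anonymous (n.d., Theorem A.3) is of order $\|\Delta_{\rm reg.}\|/\lambda_1(\Delta_{\rm high})$, so it is informative when the collapsing edges dominate the rest of the graph. Koke (2026) studies such limits for general and directed graphs. Koke et al. (2026) bound the distance between embeddings by a distance between heat kernels, which then has to be estimated.

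Other transferability results assume that the graphs approximate a given continuum Laplacian (Levie et al., 2021), or work with bounded or fixed-bandwidth kernels (Keriven et al., 2020; Burago et al., 2019; Divol, 2026). Coulomb weights are unbounded, and an arbitrarily small displacement can make $\|L-L'\|$ arbitrarily large. We know of no earlier estimate for these weights that is uniform in the number and positions of the nodes.

To compare resolutions, we allow distances to vanish.

**Definition 2.1.** *Let $V$ be a finite set with node weights $\mu_x>0$, total weight $M$ and a pseudometric $d$, and let $\alpha>0$. Write $[x]=\{y:d(x,y)=0\}$. Let $\Pi$ be the orthogonal projection of $\ell^2(\mu)$ onto the functions that are constant on these classes. For $u\in\operatorname{ran}\Pi$, set*

$$j_u(x,y)=\frac{u(x)-u(y)}{d(x,y)^\alpha},\qquad (Lu)(x)=\sum_y\mu_y\,j_u(x,y),$$

*with $j_u(x,y)=0$ if $d(x,y)=0$. We write $\psi(L)$ for $\psi(L)\Pi$. The case $\alpha=1$ is the **Coulomb graph** of $(V,d,\mu)$.*

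Thus $L$ is the Laplacian of the graph whose nodes are the classes and whose edge weights are $\mu([x])\mu([y])d(x,y)^{-\alpha}$. In the notation of Anonymous (n.d.), our $\psi(L)$ is $J^\uparrow\psi(\underline L)J^\downarrow$.

We always compare two pseudometrics $d,d'$ on one weighted set, and mark the objects belonging to $d'$ with a prime. This covers any two graphs of the above form with equal total weight: choose a coupling $\mu$ of their node weights, let $V$ be its support, and pull back both metrics.

A **network** maps input features $X^0=X$ to

$$X^\ell=\rho\Big(\sum_i\psi_i(L)X^{\ell-1}W_i^\ell+\mathbb 1\,b^\ell\Big)\quad(1\le\ell\le K),\qquad F=\frac1M\sum_x\mu_xX^K(x).$$

Each filter $\psi_i(z)$ is $e^{-tz}$ or $(\lambda+z)^{-k}$, with $t,\lambda>0$ and $k$ a positive integer. The activation $\rho$ is 1-Lipschitz. For $\rho\ge0$, such as ReLU or softplus, $MF$ is the embedding of Anonymous (n.d.).

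Norms are those of $\ell^2(\mu)$ unless indicated. Bounds and Lipschitz constants of features refer to each column. **Constants $C$ depend only on the network and on $\alpha$, never on the graph.**

## 3 PROPAGATION ON COULOMB GRAPHS IS LIPSCHITZ IN THE GEOMETRY

Let $m(x,y)=\mu([x]\cup[y])$, which is at least $\mu_x+\mu_y$ for $x\ne y$. Set

$$\eta=\max_{x,y}\frac{|d(x,y)^\alpha-d'(x,y)^\alpha|}{\sqrt{m(x,y)\,m'(x,y)}}.$$

**Theorem 3.1.** *Let $0<\alpha\le2$. For all $\lambda,t>0$,*

$$\|(\lambda+L)^{-1}-(\lambda+L')^{-1}\|\le\eta,\qquad \|e^{-tL}-e^{-tL'}\|\le\eta/t .$$

*The constant $1$ in the first inequality is optimal. For $\alpha>2$, that inequality fails with any graph-independent constant.*

**Corollary 3.2.** *Let $0<\alpha\le2$. For every network and every common input $X$ bounded by $1$, we have $|F-F'|\le C\eta$.*

Taking $\alpha=1$ and $\mu_i=Z_i$ gives (1). In the QM7 experiment of Anonymous (n.d.), each hydrogen atom of $G_\omega$ lies within $r_{\max}/\omega$ of its heavy atom, where $r_{\max}$ is the longest such bond. Hence $|F_\omega-\underline F|\le Cr_{\max}/\omega$ for every $\omega\ge1$, with one constant for molecules of all sizes.

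Letting $\lambda\to0$ and applying Weyl's inequality gives a spectral consequence. The reciprocals of the non-zero eigenvalues of $L$ and $L'$, sorted decreasingly and padded with zeros, differ by at most $\eta$.

The proof (Appendix A) controls the currents $j_u$, which stay bounded as edge weights diverge. Currents meeting at a node can cancel in $Lu$. The triangle inequality, however, makes the cross terms of $\|Lu\|^2$ non-negative on every triple of nodes.

## 4 NON-NEGATIVE CURVATURE REMOVES THE DEPENDENCE ON NODE WEIGHTS

Theorem 3.1 weakens when a fixed total weight is divided among ever lighter nodes. For arbitrary features this is unavoidable (Example D.1). For Lipschitz features, a second property of Coulomb graphs takes over.

**Theorem 4.1.** *Let $\alpha=1$. For every $(V,d,\mu)$, every Lipschitz function $f$ and every $t>0$,*

$$\operatorname{Lip}(e^{-tL}f)\le\operatorname{Lip}(f).$$

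In other words, every Coulomb graph has non-negative Ricci curvature with respect to $d$, in the sense of Ollivier (2009). Write $\iint a=\sum_{x,y}\mu_x\mu_y\,a(x,y)$, and set

$$\Delta=\iint|d-d'|.$$

**Theorem 4.2.** *Let $\alpha=1$ and $M=1$. Let the inputs $X$ and $X'$ be $\Lambda$-Lipschitz for $d$ and $d'$ respectively.*

*(a) Every network satisfies*

$$|F-F'|\le\|X^K-X'^K\|\le C\big(\|X-X'\|+\Lambda\sqrt\Delta\big).$$

*(b) If the activation has a Lipschitz derivative, then*

$$|F-F'|\le C\big(\|X-X'\|_{\ell^1(\mu)}+\Lambda^2\Delta\big).$$

*(c) Let $X$ be bounded by $1$. Let $F_n$ be the embedding of the Coulomb graph on $n$ independent samples from $\mu$, each of weight $1/n$. Then every network satisfies*

$$\mathbb E|F_n-F|^2\le C(1+\Lambda^2)/n.$$

Minimized over couplings, the bracket in (b) is a fused Gromov–Wasserstein distance (Mémoli, 2011; Vayer et al., 2020). In particular, if two charge distributions lie in one metric space and carry the same $\Lambda$-Lipschitz feature map, their embeddings differ by at most $C(\Lambda+\Lambda^2)$ times their 1-Wasserstein distance. Neither graph needs to be a coarsening of the other. Part (c) involves no dimension, density assumption or bandwidth.

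Both theorems are proved in Appendix B. Example D.1 shows that the powers of $\Delta$ in (a) and (b) are optimal, and that (b) fails for every $\alpha>1$.

## 5 UNIFORM SCALE-CONSISTENCY ENDS AT THE INVERSE CUBE

The two Lipschitz bounds stop at $\alpha=2$ and $\alpha=1$. Uniform continuity survives longer. Call a function $\Theta$ a *modulus* if $\Theta(s)\to0$ as $s\to0$.

**Theorem 5.1.** *For $\alpha>0$, the following are equivalent.*

*(i) $\alpha<3$.*

*(ii) Every network has a modulus $\Theta$ such that $|F-F'|\le\Theta(\max|d-d'|)$ whenever all $\mu_x\ge1$ and the common input is bounded by $1$.*

*(iii) Every network has a modulus $\Theta$ such that $|F-F'|\le\Theta(\|X-X'\|+\Delta)$ whenever $M=1$ and the inputs $X,X'$ are bounded by $1$ and $1$-Lipschitz for $d,d'$ respectively.*

*If $\alpha<3$ and all filters are powers of $(1+z)^{-1}$, one can take $\Theta(s)=Cs^c$, with $c>0$ depending on $\alpha$ and the network. If $\alpha\ge3$, then (ii) and (iii) already fail for point sets in the plane, of unbounded diameter.*

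The proof (Appendices C and D) shows that for $\alpha<3$ the singularity of the weights can be smoothed at length $h$, at a cost that is a power of $h$, uniformly over all metric spaces. We do not determine the best exponent $c$. All our results concern the complete graphs of Definition 2.1, and we make no claim about sparse bond graphs.

## MEANINGFULNESS STATEMENT

Biological systems are observed at finite resolution and vary greatly in size, so guarantees for their representations should not rely on a fixed graph or an infinite separation of scales. For Coulomb graphs, under the assumptions above, the change in representation is bounded by how far matter was moved, with constants independent of the size of the system.

## REFERENCES

Anonymous. On multi-scale graph representation learning. Manuscript under review, n.d.

D. Burago, S. Ivanov, and Y. Kurylev. Spectral stability of metric-measure Laplacians. *Israel Journal of Mathematics*, 232, 2019.

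V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

M. Fornace and M. Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918, 2025.

N. Keriven, A. Bietti, and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. In *NeurIPS*, 2020.

C. Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026.

C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, and D. Cremers. Graph neural networks are not continuous across graph resolutions. In *ICML*, 2026. arXiv:2605.31315.

R. Levie, W. Huang, L. Bucci, M. Bronstein, and G. Kutyniok. Transferability of spectral graph convolutional neural networks. *Journal of Machine Learning Research*, 22, 2021.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

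M. S. Melnikov. Analytic capacity: discrete approach and curvature of measure. *Sbornik: Mathematics*, 186, 1995.

F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Foundations of Computational Mathematics*, 11, 2011.

Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 256, 2009.

T. Vayer, L. Chapel, R. Flamary, R. Tavenard, and N. Courty. Fused Gromov–Wasserstein distance for structured objects. *Algorithms*, 13, 2020.

K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica*, 5, 1971.

## A CURRENTS AND THE PROOFS FOR SECTION 3

Write $\delta u(x,y)=u(x)-u(y)$. Let $\langle f,g\rangle=\sum_x\mu_xf(x)g(x)$, extended bilinearly to complex functions. For antisymmetric $j$, put $\operatorname{div}j(x)=\sum_y\mu_yj(x,y)$. Then $Lu=\operatorname{div}j_u$, and

$$\langle g,\operatorname{div}j\rangle=\tfrac12\iint\delta g\cdot j.\tag{2}$$

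The first lemma symmetrizes over triples, as Melnikov (1995) did for the Cauchy kernel.

**Lemma A.1.** *If $\alpha\le2$ and $u\in\operatorname{ran}\Pi$, then $\frac12\iint m\,|j_u|^2\le\|Lu\|^2$.*

*Proof.* By merging classes and separating real and imaginary parts, we may assume that $d$ is a metric and $u$ is real. With $j=j_u$,

$$\|Lu\|^2=\sum_{x,y,z}\mu_x\mu_y\mu_z\,j(x,y)j(x,z).$$

The terms with $y=z$ sum to $\frac12\iint(\mu_x+\mu_y)j^2$. Each set of three distinct nodes contributes $2\mu_x\mu_y\mu_zS$, where

$$S=j(x,y)j(x,z)+j(y,x)j(y,z)+j(z,x)j(z,y).$$

It suffices to show $S\ge0$. Put $r=d^\alpha$. Since $\alpha\le2$, the function $\sqrt r$ is a metric. So there are $Y,Z\in\mathbb R^2$ with $|Y|^2=r_{xy}$, $|Z|^2=r_{xz}$ and $|Y-Z|^2=r_{yz}$. With $p=u(y)-u(x)$ and $q=u(z)-u(x)$,

$$r_{xy}r_{xz}r_{yz}\,S=r_{xz}p^2+r_{xy}q^2-(r_{xy}+r_{xz}-r_{yz})pq=|pZ-qY|^2\ge0.\qquad\square$$

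*Proof of the inequalities in Theorem 3.1.* Fix $z\in\mathbb C\setminus(-\infty,0]$, and write $R(z)=(z+L)^{-1}$. Given $f$, put

$$u=R(z)f,\qquad b=f-zu=Lu+(I-\Pi)f.$$

Note that $\Pi b=Lu$. We extend the current to the inside of the classes:

$$j(x,y)=\begin{cases}j_u(x,y)& y\notin[x],\\ \delta b(x,y)/\mu([x])& y\in[x].\end{cases}$$

Then $\delta u=d^\alpha j$ on all pairs, and $\operatorname{div}j=Lu+(I-\Pi)b=b$. Pairs within a class contribute exactly $\|(I-\Pi)b\|^2$ to $\frac12\iint m|j|^2$. By Lemma A.1, the other pairs contribute at most $\|\Pi b\|^2$. Hence

$$\tfrac12\iint m|j|^2\le\|b\|^2.\tag{3}$$

Given $g$, define $v=R'(z)g$, $b'=g-zv$ and $j'$ in the same way for $d'$. The symmetry of $R'(z)$ and (2) give

$$\langle g,(R(z)-R'(z))f\rangle=\langle b',u\rangle-\langle v,b\rangle=\tfrac12\iint(d^\alpha-d'^\alpha)\,j\,j'.$$

By Cauchy–Schwarz and (3), this is at most $\eta\|b\|\|b'\|$ in absolute value. The spectral theorem gives $\|b\|\le c(z)\|f\|$, where $c(z)=\sup_{s\ge0}|s/(s+z)|\ge1$, and likewise for $b'$. Therefore

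$$\|R(z)-R'(z)\|\le c(z)^2\eta .$$

For $z>0$ we have $c(z)=1$, which proves the first inequality.

For the second we use a contour integral, as in Fornace & Lindsey (2025). Both Laplacians have the constants as their kernel, so the poles of $R$ and $R'$ at $0$ cancel. We may thus integrate along the rays $\Gamma=\{\arg z=\pm3\pi/4\}$, on which $c(z)=\sqrt2$:

$$\|e^{-tL}-e^{-tL'}\|=\Big\|\frac1{2\pi i}\int_\Gamma e^{tz}(R(z)-R'(z))\,dz\Big\|\le\frac{2\eta}{\pi}\int_0^\infty e^{-ts/\sqrt2}ds=\frac{2\sqrt2}{\pi}\frac\eta t\le\frac\eta t.\qquad\square$$

The sharpness claims are proved in Example D.2.

*Proof of Corollary 3.2.* We use the layer-wise argument of Anonymous (n.d., Theorem C.2). Since $\rho$ is 1-Lipschitz,

$$\|X^\ell-X'^\ell\|\le C\max_i\|\psi_i(L)X^{\ell-1}-\psi_i(L')X'^{\ell-1}\|.\tag{4}$$

The filters have norm at most $C$, so $\|X^\ell\|\le C\sqrt M$. Theorem 3.1, with telescoping for powers of resolvents, gives $\|\psi_i(L)-\psi_i(L')\|\le C\eta$. By induction, $\|X^K-X'^K\|\le C\sqrt M\eta$. Finally, $|F-F'|\le M^{-1/2}\|X^K-X'^K\|$. $\square$

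## B CURVATURE AND THE PROOFS FOR SECTION 4

Here $\alpha=1$, so that $\operatorname{Lip}(u)=\max|j_u|$.

*Proof of Theorem 4.1.* Merge classes, so that $d$ is a metric. Since $e^{-tL}=\lim_n(1+tL/n)^{-n}$, it suffices to show that $u+\tau Lu=f$ with $\tau>0$ implies $\operatorname{Lip}(u)\le\operatorname{Lip}(f)$.

Choose $x_1\ne x_2$ with $j_u(x_1,x_2)=\operatorname{Lip}(u)$. We claim that

$$j_u(x_1,y)\ge j_u(x_2,y)\quad\text{for every }y.$$

This is clear for $y\in\{x_1,x_2\}$. Otherwise put $a_i=d(x_i,y)>0$ and $p_i=j_u(x_i,y)$. Then

$$p_1a_1-p_2a_2=\operatorname{Lip}(u)\,d(x_1,x_2)\ge|p_2|\,|a_1-a_2|\ge p_2a_1-p_2a_2,$$

so $p_1\ge p_2$. Summing over $y$ gives $Lu(x_1)\ge Lu(x_2)$. Hence $f(x_1)-f(x_2)\ge u(x_1)-u(x_2)$, as required. $\square$

*Proof of Theorem 4.2.* We have $(\lambda+z)^{-k}=\int_0^\infty e^{-tz}\,t^{k-1}e^{-\lambda t}\,dt/(k-1)!$. So every filter is a mixture of heat kernels, with respect to a finite measure of finite first moment. By Theorem 4.1, all hidden features and pre-activations are therefore $C\Lambda$-Lipschitz.

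**(a)** Let $f,f'$ be $\Lambda$-Lipschitz for $d,d'$. Let $u=e^{-tL}f$ and $u'=e^{-tL'}f'$ have currents $j,j'$. Both currents are bounded by $\Lambda$. By (2),

$$\begin{aligned}\frac{\partial}{\partial t}\|u-u'\|^2&=-\iint(d\,j-d'j')(j-j')\\&=-\iint\Big[\frac{d+d'}2(j-j')^2+\frac{d-d'}2(j^2-j'^2)\Big]\le\frac{\Lambda^2\Delta}2.\end{aligned}$$

Thus $\|u-u'\|\le\|f-f'\|+\Lambda\sqrt{t\Delta/2}$. Integrate against the mixing measures and apply (4) inductively.

**(b)** Put $d_\theta=(1-\theta)d+\theta d'$ and $X_\theta=(1-\theta)X+\theta X'$. Then $X_\theta$ is $\Lambda$-Lipschitz for $d_\theta$. By (a), the embedding $F_\theta$ is continuous on $[0,1]$. It is continuously differentiable on $(0,1)$, where the classes of $d_\theta$ do not change.

Fix $\theta\in(0,1)$ and denote $\theta$-derivatives by dots. Define

$$\|w\|_*=\sup\{\langle p,w\rangle:\ \|p\|_\infty\le1,\ \operatorname{Lip}_{d_\theta}(p)\le\Lambda\}\le\|w\|_{\ell^1(\mu)}.$$

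This seminorm has three properties.

1. We have $\|e^{-tL_\theta}w\|_*\le\|w\|_*$. Indeed, the heat kernel is symmetric, and it preserves the class of test functions by the maximum principle and Theorem 4.1.

2. For Lipschitz $f$, we have $\|(\partial_\theta e^{-tL_\theta})f\|_*\le t\Lambda\operatorname{Lip}(f)\Delta/2$. Indeed, $\langle p,\dot L_\theta f\rangle=\frac12\iint(d-d')j_pj_f$, with currents taken for $d_\theta$. Insert this into Duhamel's formula
$$\langle p,(\partial_\theta e^{-tL_\theta})f\rangle=-\int_0^t\langle e^{-(t-s)L_\theta}p,\ \dot L_\theta e^{-sL_\theta}f\rangle\,ds$$
and bound both currents by Theorem 4.1.

3. If $Z$ is $C\Lambda$-Lipschitz, then $\|\rho'(Z)w\|_*\le C\|w\|_*$, where $\rho'$ is the derivative of $\rho$. Indeed, for a test function $p$, the product $\rho'(Z)p$ is bounded by $1$ and is $C\Lambda$-Lipschitz.

By the chain rule and induction over the layers, every column of $\dot X^\ell_\theta$ has seminorm at most $C(\|X-X'\|_{\ell^1(\mu)}+\Lambda^2\Delta)$. Testing against $p=\pm1$ bounds $|\dot F_\theta|$ by the same expression. Now integrate over $\theta$.

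**(c)** Let $x_1,\dots,x_n$ be the sample, $L_n$ its Laplacian and $\|\cdot\|_n$ its weighted norm. Let $f$ be a deterministic $\Lambda$-Lipschitz function on $V$, and let $u_s=e^{-sL}f$. Then

$$(L_nu_s-Lu_s)(x_i)=\frac1n\sum_k\big(j_{u_s}(x_i,x_k)-Lu_s(x_i)\big).$$

Given $x_i$, the terms with $k\ne i$ are independent and centred, with variance at most $\Lambda^2$. The term $k=i$ is then a constant of size at most $\Lambda$. So $\mathbb E\|L_nu_s-Lu_s\|_n^2\le\Lambda^2/n$. On the sample,

$$u_t-e^{-tL_n}f=\int_0^te^{-(t-s)L_n}(L_nu_s-Lu_s)\,ds,$$

and therefore $(\mathbb E\|u_t-e^{-tL_n}f\|_n^2)^{1/2}\le t\Lambda/\sqrt n$.

Apply this to the hidden features on $V$, which are deterministic, and use the recursion (4) in the norm $\|\cdot\|_n$. The last layer of the sampled network then differs from the restriction of $X^K$ by at most $C\Lambda/\sqrt n$ in root mean square. Since $X^K$ is bounded by $C$, its sample mean differs from $F$ by at most $C/\sqrt n$ in root mean square. $\square$

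## C SMOOTHING THE SINGULARITY FOR $\alpha<3$

Let $0<\alpha<3$. In this appendix, $\lesssim$ hides constants that depend only on $\alpha$. Balls $B(x,r)$ are closed.

### C.1 CONTRACTING DENSE BALLS

We first contract the places where weight concentrates. A covering argument, the one behind the Hardy–Littlewood maximal inequality, shows that this loses little distance.

**Lemma C.1.** *For every $h>0$ there is a pseudometric $e$ on $V$ such that $e\le d\le2e+h$ and, for all $x$,*

$$\sum_{y:\,0<d(x,y)\le h}\mu_y\,\frac{e(x,y)^2}{d(x,y)^\alpha}\lesssim h^{2-\alpha}\mu(B(x,5h)).\tag{5}$$

*Proof.* Call an ordered pair $(x,y)$ with $0<r=d(x,y)\le h$ *dense*, with centre $x$, if

$$\mu(B(x,r))\ge8\,(r/h)\,\mu(B(x,5h)).$$

A step between $x$ and $y$ costs $0$ if $(x,y)$ or $(y,x)$ is dense, and costs $d(x,y)$ otherwise. Let $e(x,y)$ be the least total cost of a chain from $x$ to $y$. Then $e\le d$.

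Only those $y$ for which $(x,y)$ is not dense contribute to (5). Those with $2^{-i-1}h<d(x,y)\le2^{-i}h$ have total weight at most $8\cdot2^{-i}\mu(B(x,5h))$, as one sees by considering the farthest of them. Thus (5) follows from $\sum_{i\ge0}2^{-i(3-\alpha)}<\infty$.

It remains to prove $d\le2e+h$. Consider a chain $x_0,\dots,x_n$, put $\varphi=d(x_0,\cdot)$, and suppose that $x_n$ is its first point with $\varphi\ge h$. Let $\sigma$ be the law of $\varphi$ under the normalized restriction of $\mu$ to $B(x_0,3h)$.

A dense step with centre $z$ and length $r$ has $\varphi(z)\le2h$. Hence $B(z,r)\subset B(x_0,3h)\subset B(z,5h)$. The interval $I=[\varphi(z)-r,\varphi(z)+r]$ contains the values of $\varphi$ at both ends of the step, and

$$\sigma(I)\ge8r/h=4|I|/h.$$

A minimal subfamily of these intervals with the same union covers each point at most twice. So the union has length at most $h/2$. The other steps must traverse the rest of $[0,\varphi(x_n)]$. As $\varphi$ is 1-Lipschitz, they cost at least $\varphi(x_n)-h/2\ge d(x_0,x_n)/2$.

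Any chain splits into pieces of this kind and a last piece whose endpoints are less than $h$ apart. The triangle inequality now gives $d\le2e+h$. $\square$

If $g$ is $\Lambda$-Lipschitz for $d$, define, following McShane (1934),

$$\tilde g(x)=\min_z\big(g(z)+2\Lambda e(x,z)\big).\tag{6}$$

Then $\tilde g$ is $2\Lambda$-Lipschitz for $e$, and $g-\Lambda h\le\tilde g\le g$ by Lemma C.1.

### C.2 THE COST OF SMOOTHING

Let $\kappa=(d+h)^{-\alpha}$, and define $L_hu=\operatorname{div}(\kappa\,\delta u)$ on all of $\ell^2(\mu)$. Put $R_h=(1+L_h)^{-1}$ and $R=(1+L)^{-1}\Pi$.

**Proposition C.2.** *We have $0\le R_h-R\le I$. There is $\gamma=\gamma(\alpha)\in(0,1]$ such that, for $0<h\le1$, the quantity $G(h)=\langle f,(R_h-R)f\rangle$ satisfies*

$$G(h)\lesssim h^\gamma\|f\|^2\quad\text{if all }\mu_x\ge1,$$

$$G(h)\lesssim h^\gamma\big(\|f\|^2+M\operatorname{Lip}(f)^2\big)\quad\text{if }f\text{ is Lipschitz}.$$

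*Proof.* We bound $G$ by $hG'$, in the spirit of the hole-filling method of Widman (1971). Consider

$$\mathcal J(v)=\|v-f\|^2+\langle v,Lv\rangle\ \ \text{on }\operatorname{ran}\Pi,\qquad \mathcal J_h(v)=\|v-f\|^2+\langle v,L_hv\rangle\ \ \text{on }\ell^2(\mu).$$

Their minima are $\|f\|^2-\langle f,Rf\rangle$ and $\|f\|^2-\langle f,R_hf\rangle$. Since $\mathcal J_h\le\mathcal J$ on $\operatorname{ran}\Pi$, we get $0\le R\le R_h\le I$. With $u=R_hf$, we also get

$$G(h)\le\mathcal J(v)-\mathcal J_h(u)\qquad\text{for every }v\in\operatorname{ran}\Pi.\tag{7}$$

Put $q=h/(d+h)$. With sums that include $y=x$, define

$$D(x)=\sum_y\mu_y\kappa(x,y),\qquad a(x)=\sum_y\mu_y(\kappa q)(x,y)\,\delta u(x,y)^2 .$$

Differentiating $R_h$ in $h$ gives

$$hG'(h)=\frac\alpha2\sum_x\mu_xa(x).\tag{8}$$

Since $q\le1$, Cauchy–Schwarz gives $\sum_y\mu_y\,\kappa q\,|\delta u|\le\sqrt{Da}$ at every $x$.

**Step 1: a competitor.** Fix a $\Lambda$-Lipschitz function $g$, to be chosen later. Apply (6) to $g$, and also to each function $d(\cdot,y)$, obtaining $\tilde g$ and $\tilde d(\cdot,y)$. Then $\max(0,d-h)\le\tilde d\le d$, so $(d+h)/2\le\tilde d+h\le d+h$. Set $\tilde\kappa=(\tilde d+h)^{-\alpha}$ and $\tilde D(x)=\sum_y\mu_y\tilde\kappa(x,y)$. The mean value theorem gives

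$$0\le\tilde\kappa-\kappa\lesssim\kappa q.\tag{9}$$

If $d(x,z)\le h$, then $d(z,y)+h$ and $d(x,y)+h$ agree up to a factor $2$. In that case

$$|\tilde\kappa(z,y)-\tilde\kappa(x,y)|\lesssim\frac{e(x,z)}h(\kappa q)(x,y),\qquad\tilde D(z)\gtrsim D(x).\tag{10}$$

Define

$$v(x)=\frac{\tilde g(x)+\sum_y\mu_y\tilde\kappa(x,y)u(y)}{1+\tilde D(x)},\qquad w=v-u,\qquad \beta=a+\Lambda^2h^2+\frac{(f-g)^2}{1+D}.$$

Since $e\le d$, we have $v\in\operatorname{ran}\Pi$.

**Step 2: $v$ is close to $u$.** The equation $u+L_hu=f$ gives

$$(1+\tilde D(x))\,w(x)=\tilde g(x)-f(x)+\sum_y\mu_y(\tilde\kappa-\kappa)(x,y)\,(u(y)-u(x)).$$

By (9), $(1+D)|w|\lesssim|f-g|+\Lambda h+\sqrt{Da}$. Therefore

$$(1+D)w^2\lesssim\beta.\tag{11}$$

As $u$ minimizes the quadratic functional $\mathcal J_h$,

$$\mathcal J_h(v)-\mathcal J_h(u)=\|w\|^2+\tfrac12\iint\kappa(\delta w)^2\le\sum_x\mu_x(1+2D)w^2\lesssim\sum_x\mu_x\beta.\tag{12}$$

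**Step 3: $v$ has little energy in the singular part.** Let $d(x,z)\le h$. The definition of $v$ gives

$$(1+\tilde D(z))(v(z)-v(x))=\tilde g(z)-\tilde g(x)+\sum_y\mu_y\big(\tilde\kappa(z,y)-\tilde\kappa(x,y)\big)(u(y)-v(x)).$$

By (10) and (11), with $D,a,w,\beta$ evaluated at $x$,

$$\delta v(x,z)^2\lesssim\frac{e(x,z)^2}{h^2}\cdot\frac{\Lambda^2h^2+Da+D^2w^2}{(1+D)^2}\lesssim\frac{e(x,z)^2}{h^2}\cdot\frac{\beta}{1+D}.$$

Since $\mu(B(x,5h))\le(6h)^\alpha D(x)$, inequality (5) yields

$$\iint_{0<d\le h}(\delta v)^2d^{-\alpha}\lesssim\sum_x\mu_x\beta .$$

For $d>h$ we have $d^{-\alpha}-\kappa\lesssim\kappa q$. Using (12),

$$\iint_{d>h}(\delta v)^2(d^{-\alpha}-\kappa)\lesssim\iint\kappa q(\delta u)^2+\iint\kappa(\delta w)^2\lesssim\sum_x\mu_x\beta .$$

Together, these two bounds give $\mathcal J(v)-\mathcal J_h(v)\lesssim\sum_x\mu_x\beta$.

**Step 4: integration.** If all $\mu_x\ge1$, then $D\ge h^{-\alpha}$. In that case take $g=0$, $\Lambda=0$ and $S(h)=h^\alpha\|f\|^2$. If $f$ is Lipschitz, take $g=f$ and $S(h)=M\operatorname{Lip}(f)^2h^2$. In both cases, (7), (8), (12) and Step 3 give

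$$\gamma\,G(h)\le hG'(h)+S(h)$$

for some $\gamma=\gamma(\alpha)>0$. Since $G\ge0$, we may decrease $\gamma$ so that $\gamma\le\min(1,\alpha/2)$. Then $(h^{-\gamma}G)'\ge-h^{-\gamma-1}S$, and so

$$h^{-\gamma}G(h)\le G(1)+\int_0^1s^{-\gamma-1}S(s)\,ds.$$

The integral converges and $G(1)\le\|f\|^2$. This proves both bounds. $\square$

### C.3 PROOF OF THEOREM 5.1 FOR $\alpha<3$

Every filter is a continuous function of $R$ on $[0,1]$ that vanishes at $0$. By the Weierstrass theorem, it is within $\varepsilon$ of a polynomial in $R$, uniformly over all graphs. For bounded inputs, this replacement changes $F$ by at most $C\varepsilon$. So it suffices to obtain a power modulus when all filters are polynomials in $R$. Embeddings are bounded, so we only need to consider perturbations of size at most $1$.

**(ii)** Let $0<s=\max|d-d'|\le1$ and $h=\sqrt s$. The kernels $\kappa,\kappa'$ agree up to the factor $\vartheta=(1+\sqrt s)^\alpha$. Hence $R_h\le\vartheta R_h'$ and $R_h'\le\vartheta R_h$, which gives $\|R_h-R_h'\|\le\vartheta-1$. With Proposition C.2 we obtain

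$$\|R-R'\|\lesssim s^{\gamma/2}.$$

Conclude as in Corollary 3.2.

**(iii)** Let $f$ be $\Lambda$-Lipschitz and bounded by $B$, and let $f'$ be arbitrary. The maximum principle bounds $u=R_hf$ by $B$. We claim that, for $h\le1$,

$$\|Rf-R_hf\|\lesssim(B+\Lambda)h^{\gamma/2},\qquad \operatorname{Lip}(R_hf)\lesssim\Lambda+B/h,\tag{13}$$

$$\|R_hf-R_h'f'\|\le\|f-f'\|+CBh^{-\alpha-1/2}\sqrt\Delta.\tag{14}$$

The first bound in (13) follows from Proposition C.2, since $0\le R_h-R\le I$ implies $\|(R_h-R)f\|^2\le G(h)$.

The second bound is immediate for pairs with $d(x,z)>h$. For the other pairs, use

$$(1+D(z))(u(z)-u(x))=f(z)-f(x)+\sum_y\mu_y(\kappa(z,y)-\kappa(x,y))(u(y)-u(x))$$

together with $|\kappa(z,y)-\kappa(x,y)|\lesssim\kappa(z,y)\,d(x,z)/h$.

For (14), the resolvent identity and Jensen's inequality give

$$\|(R_h-R_h')f\|^2\le\|(L_h-L_h')u\|^2\le4B^2\iint|\kappa-\kappa'|^2\le4\alpha B^2h^{-2\alpha-1}\Delta.$$

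Now list the applications of $R$ in the network in order of evaluation, say $T$ of them. Given $0<\varepsilon\le1$, put $h_0=1$ and $h_i=(\varepsilon h_{i-1})^{2/\gamma}$. Replace the $i$-th application by $R_{h_i}$.

By (13) and induction, the input to this application in the modified network is bounded by $C$ and is $(C/h_{i-1})$-Lipschitz. So each replacement introduces an error of at most $C\varepsilon$. All operations of the network are Lipschitz in $\ell^2(\mu)$, so the total error is at most $C\varepsilon$. The same holds for $d'$. Comparing the two modified networks by (14) gives

$$|F-F'|\le C\big(\varepsilon+\|X-X'\|+h_T^{-\alpha-1/2}\sqrt\Delta\big).$$

Since $h_T$ is a fixed power of $\varepsilon$, taking $\varepsilon$ to be a small power of $\Delta$ finishes the proof. $\square$

The converse implications are Example D.3.

## D SHARPNESS

**Example D.1 (light pairs).** Take an even number $n$ of nodes of weight $1/n$, grouped in pairs. Partners are at distance $r=n^{-1/\alpha}$ for $d$ and $2r$ for $d'$. All other distances are $1$. Then $\Delta=r^{1+\alpha}$.

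Let $f$ take the values $\pm a$ on each pair. It is an eigenvector of both $L$ and $L'$, with eigenvalues tending to $3$ and $1+2^{1-\alpha}$ as $n\to\infty$. Consider the network $\rho(e^{-L}f)$.

- For $a=1$ and ReLU, $|F-F'|\asymp1$ although $\max|d-d'|\to0$. So arbitrarily light nodes and arbitrary features cannot both be allowed.
- For $a=r/2$, the input is 1-Lipschitz. With ReLU, $|F-F'|\asymp r$, which equals $\sqrt\Delta$ when $\alpha=1$.
- For $a=r/2$ and softplus, use $\rho(s)+\rho(-s)=2\log2+s^2/4+O(s^4)$. This gives $|F-F'|\asymp r^2=\Delta^{2/(1+\alpha)}$, which equals $\Delta$ for $\alpha=1$ and is not $O(\Delta)$ for $\alpha>1$.

**Example D.2 (sharpness of Theorem 3.1).** Take two nodes at distance $r$, and let $d'=0$. Then $\eta=r^\alpha/M$, and the resolvents differ by $r^\alpha/(M+\lambda r^\alpha)$. The ratio tends to $1$ as $r\to0$.

Now let $\alpha>2$. Take $\mathbb Z/N$ with unit weights and the cyclic distance $d$. Put $d'=(d^\alpha+\varepsilon)^{1/\alpha}$ off the diagonal. This is a metric by Minkowski's inequality, and $\eta=\varepsilon/2$. The function $\cos(2\pi x/N)$ is an eigenvector of $L'$ with eigenvalue

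$$\nu(\varepsilon)=\sum_{y\ne0}\frac{1-\cos(2\pi y/N)}{d(0,y)^\alpha+\varepsilon}.$$

Suppose the resolvent bound held with a graph-independent constant $C$ for some $\lambda$. By rescaling distances, it would hold for all $\lambda>0$. Letting $\lambda\to0$ and then $\varepsilon\to0$ would give $|\nu'(0)|\le C\nu(0)^2/2$. This is impossible for large $N$, because

$$|\nu'(0)|\gtrsim N^{-2},\qquad \nu(0)\lesssim N^{-2}\sum_{r=1}^Nr^{2-\alpha}=o(N^{-1}).$$

**Example D.3 (failure for $\alpha\ge3$).** Place $N$ equally spaced nodes of weight $M/N$ on a circle of radius $r$ in the Euclidean plane. Take $M=N$ for (ii) and $M=1$ for (iii). The cosine $f$ of the polar angle is an eigenvector of $L$ with eigenvalue $Mr^{-\alpha}\nu_N$, where

$$\nu_N=\frac1{2N}\sum_{i=1}^{N-1}\Big(2\sin\frac{\pi i}N\Big)^{2-\alpha}.$$

We have $\nu_N\sim(\log N)/(2\pi)$ for $\alpha=3$, and $\nu_N\asymp N^{\alpha-3}$ for $\alpha>3$. Choose $r^\alpha=M\nu_N$, so that $(1+L)^{-1}f=f/2$.

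Let $k=\lfloor\alpha/2\rfloor+1$, $N=p^k$ and $n=p^{k-1}$, with integers $p\to\infty$. Move each block of $p$ consecutive nodes to its first node. This leaves $n$ equally spaced nodes of weight $M/n$.

Each node moves by at most $2\pi r/n$, which tends to $0$. Indeed, for $\alpha=3$ we have $r\lesssim(N\log N)^{1/3}$ and $n=\sqrt N$. For $\alpha>3$ we have $r\lesssim N^{1-2/\alpha}$ and $n=N^{1-1/k}$, with $1/k<2/\alpha$.

Let $f'$ be the cosine of the new angle. Then $\|f-f'\|_\infty\to0$. The inputs $f,f'$ are $(1/r)$-Lipschitz for $d,d'$ respectively, and $r\to\infty$. Moreover,

$$(1+L')^{-1}f'=\frac{f'}{1+\nu_n/\nu_N},\qquad\limsup\frac{\nu_n}{\nu_N}\le\frac12.$$

For the one-layer network $\operatorname{ReLU}((1+L)^{-1}f)$ we therefore get $F\to1/(2\pi)$, while $\liminf F'\ge2/(3\pi)$. This contradicts (iii). Replacing $f'$ by the common input $f$ changes $F'$ by $o(1)$, so (ii) fails as well. This completes the proof of Theorem 5.1.
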